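# Self-correction of holomorphic operators: near-optimal learning with arbitrary architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holomorphic operators, which include the solution maps of many parametric PDEs, can be learned from $m$ samples faster than the Monte Carlo rate $m^{-1/2}$. For deep networks, such rates have been proved for handcrafted architectures or specially chosen minimizers. We remove both restrictions by showing that holomorphic operators between Banach spaces are *self-correctable*. Suppose that a black-box model has error $\varepsilon$ outside a small, unknown set of inputs. An explicit randomized procedure, using no new data and polylogarithmically many model evaluations, then has error $\varepsilon^{1-o(1)}$ in every $L^q$-norm with $q<\infty$. A variant has error $\varepsilon^{\theta-o(1)}$ at every input, and we determine the optimal $\theta$. Consequently, for any architecture of capacity slightly below $m$, every minimizer of the $\ell^2$-loss generalizes, after correction, essentially as well as the best model in the class. This gives near-optimal rates for all minimizers over trainable sparse ReLU networks, and stretched-exponential rates for convolutional networks on the parametric diffusion equation. It also shows that the optimal stable sampling rate of every class of uniformly holomorphic functionals equals its metric entropy rate.

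## 1 Introduction

Many computations require repeated evaluation of an operator $F:\mathcal X\to\mathcal Y$ between Banach spaces, such as the map from the coefficients of a PDE to its solution. Operator learning replaces $F$ by a model fitted to data
$$Y_i=F(X_i)+E_i,\qquad X_1,\dots,X_m\sim_{\rm i.i.d.}\mu, \tag{1.1}$$
where $E_i$ is noise. One chooses a class $\mathcal N$ of maps $\mathcal X\to\mathcal Y$, each typically composed of an encoder, a neural network and a decoder, and solves
$$\min_{N\in\mathcal N}\ \frac1m\sum_{i=1}^m\|Y_i-N(X_i)\|_{\mathcal Y}^2. \tag{1.2}$$
Each label costs a PDE solve, so the main concern is how the error decays with $m$.

Adcock, Dexter and Moraga [1] proved that Hilbert-valued holomorphic operators can be learned in this way at the optimal rates $m^{1/2-1/p}$ in $L^2$ and $m^{1-1/p}$ in $L^\infty$, up to logarithms. Here $p\in(0,1)$ measures anisotropy. Their results cover all minimizers when the hidden layers are handcrafted, but only some minimizers when the network is fully trainable. Statistical learning theory covers all minimizers of general architectures, but stops at $m^{-1/2}$. Reconciling the two is posed as a problem in [1, §6] and is the first open question of the survey [2, §4].

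The obstruction is that $m$ samples leave sets of measure $1/m$ unobserved, and a trainable network can be wrong on such a set. We show that these errors can be repaired after training, without new labels and without locating them.

### 1.1 Contributions

1. (Theorem 3.1) We construct two correctors that convert accuracy on most inputs into accuracy in $L^q$ and in the supremum norm. The model may be any measurable map, and $\mathcal Y$ any separable Banach space. The correctors do not depend on the regularity of $F$.
2. (Theorem 3.2) We deduce a generalization bound with no Monte Carlo term. It holds for every model in any class of capacity at most $m^{1-\gamma}$, so expression rates for holomorphic operators become sample complexity bounds.
3. (Theorem 3.3) All minimizers over trainable sparse ReLU networks attain both rates of [1] after correction, up to an arbitrarily small power of $m$.
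4. (Theorem 4.1) The exponent in the uniform bound is optimal, and correction cannot be omitted.
5. (Theorem 4.2) For every class of uniformly holomorphic maps with finite-dimensional output, the optimal stable sampling exponent equals the entropy exponent. It is attained by i.i.d. samples.
6. (Theorem 5.1) For the parametric diffusion equation, a convolutional network trained on $\log^{14}M$ samples attains, after correction, essentially the uniform bound that [1] gives for $M$ samples.

### 1.2 Relation to previous work

The fast rates in [1, 3, 4] come from emulating polynomial estimators inside a network. Bounds for trainable architectures are proved in [5] and are minimax optimal under statistical noise [6]. They never exceed the rate $m^{-1/2}$. Without holomorphy, efficient approximation by networks does not imply fast learning. This is the *theory-to-practice gap* [7, 8], and our results show that it is absent for holomorphic targets.

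Correcting a program by interpolation along a random curve is a classical idea in complexity theory [9]. It has been used for real polynomials [10] and for random quantum circuits [11]. The closest work is that of Goldwasser, Shafer, Vafa and Vaikuntanathan [12, Thm. 7.12], who apply it to learned models. For targets near a polynomial of degree $k$ in $n$ variables, their procedure amplifies the error by $O(nk^2)^k$. Approximating a holomorphic operator to accuracy $\varepsilon$ generally requires $n=\varepsilon^{-c}$ and $k\asymp\log(1/\varepsilon)$, so this factor destroys all accuracy. Our main new ingredient is a family of measure-preserving curves (Lemma 2.3) that avoids this loss in infinite dimensions.

Applied to the zero model, Theorem 3.1 gives inequalities of Remez type. Earlier dimension-free inequalities of this kind appear in [13, 14, 15], and the role of anticoncentration in learning is developed in [16]. Such arguments need regularity of the model, which our correctors do not.

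Theorem 5.1 uses the observation of [17] that convolutional networks can emulate multilevel solvers with few weights. Polylogarithmic sample bounds for *linear* elliptic solution operators with designed inputs were proved in [18, 19].

## 2 Notation, assumptions and setup

### 2.1 Notation

Let $\mathcal Y$ be a real separable Banach space, with norm $\|\cdot\|$. Only the measurable structure of $\mathcal X$ is used. Let $\lambda$ be the uniform probability measure on $[-1,1]$. We give $D=[-1,1]^{\mathbb N}$ the product topology and the measure $\varrho=\lambda^{\otimes\mathbb N}$. All $L^q$-norms are Bochner norms. For $h:D\to\mathcal Y$ and $H:\mathcal X\to\mathcal Y$, put
$$Q_\delta(h)=\min\{s\ge0:\varrho(\|h\|>s)\le\delta\},\qquad \|H\|_{\rm disc}^2=\frac1m\sum_{i=1}^m\|H(X_i)\|^2.$$

Let $\Pi_{\mathcal N}(n)$ be the maximum, over $n$ pairs $(X_i,Y_i)$, of the number of distinct sets
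$$\{i:\|N(X_i)-Y_i\|>s\},\qquad N\in\mathcal N,\ s\ge0.$$
The *capacity* of $\mathcal N$ is $\operatorname{cap}_m(\mathcal N)=\log\Pi_{\mathcal N}(2m)$. If $\mathcal Y$ is a Hilbert space and the models take values in a common finite-dimensional subspace, we may instead use
$$\operatorname{cap}_m(\mathcal N)=\sup_{y\in\mathcal Y}\log\Pi_{\langle y,\mathcal N\rangle}(2m). \tag{2.1}$$
We make the usual measurability assumptions on $\mathcal N$, which hold in all our examples.

Any architecture with $W$ parameters stored in $b$ bits each has capacity at most $Wb+\log(2m+1)$. For ReLU networks with unrestricted real parameters, (2.1) is bounded by the number of parameters times the depth, up to a logarithm (Lemma D.1).

### 2.2 Assumptions

**Definition 2.1 (Holomorphic class).** Let $0<p<1$, $B\ge1$ and $b_j=Bj^{-1/p}$. The class $\mathcal A(p,B)$ consists of the continuous maps $f:D\to\mathcal Y$ such that every section $f_n(x_1,\dots,x_n)=f(x_1,\dots,x_n,0,\dots)$ extends holomorphically to
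$$U_n=\Big\{z\in\mathbb C^n:\sum_{j\le n}b_j\operatorname{dist}(z_j,[-1,1])<1\Big\}.$$
The extension takes values in a complexification of $\mathcal Y$ and must have norm at most $B$.

**Assumption 2.2.**

(A.I) We have $\mu=\Phi\sharp\varsigma$, where $\Phi:D\to\mathcal X$ is a known measurable map and $B^{-1}\varrho\le\varsigma\le B\varrho$.

(A.II) The map $f=F\circ\Phi$ belongs to $\mathcal A(p,B)$.

Here $\Phi$ is the parametrization that generates the inputs, for example a Karhunen–Loève expansion. We state errors as functions of $x\in D$. If $\Phi$ has a measurable left inverse, composing with it gives the corresponding statements on $\mathcal X$.

The class $\mathcal H(\boldsymbol\beta)$ of [1] consists of the maps, continuous on $D$, that are holomorphic and bounded by one on the union of the Bernstein polyellipses with $\sum_j\beta_j((\rho_j+\rho_j^{-1})/2-1)\le1$. There it is assumed that $\boldsymbol\beta\in\ell^p_{\mathsf M}$, meaning that $\boldsymbol\beta$ has a nonincreasing majorant in $\ell^p$. This implies $\beta_j=O(j^{-1/p})$. The ellipse through $z$ has semi-major axis $(|z-1|+|z+1|)/2\le1+\operatorname{dist}(z,[-1,1])$. Hence $\mathcal H(\boldsymbol\beta)\subset\mathcal A(p,B)$ for some $B$. See [20] for PDEs with this regularity.

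### 2.3 The correctors

**Lemma 2.3 (Random curves).** For every even $n\ge2$ there is a jointly measurable random function $\xi(x,t)$, $x\in[-1,1]$, with the following properties.

1. The function $\xi(x,\cdot)$ is a real trigonometric polynomial of degree at most $n+2$. It is bounded by one on $\mathbb R$, and $\xi(x,0)=x$.
2. If $t\in\mathbb R$ and $|\cos t|\le1/2$, then $\xi(x,t)$ has a density $\pi_t(x,\cdot)$ with respect to $\lambda$, and $|\pi_t-1|\le2|\cos t|^n$.
3. If $x\sim\lambda$ is independent of $\xi$, then $\xi(x,t)\sim\lambda$ for every real $t$.

A corrector is specified by integers $d\ge8$, $k,r\ge1$ and positive even integers $(n_j)_{j>d}$. Put
$$\tau=\frac1{\log d}\le\frac12,\qquad u_l=\frac{\tau l}k,\qquad t_l=\arccos u_l,\qquad w_l=\prod_{i\ne l}\frac{1-u_i}{u_l-u_i}\qquad(1\le l\le k).$$
Given a model $G:D\to\mathcal Y$ and an input $x$, it proceeds as follows.

1. Draw independent $y_j\sim\lambda$ for $j\le d$, and independent curves $\xi_j$ from Lemma 2.3 with $n=n_j$ for $j>d$. Set
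$$x_j(t)=x_j+\frac{\sin^2t}{d}(y_j-x_j)\quad(j\le d),\qquad x_j(t)=\xi_j(x_j,t)\quad(j>d).$$
2. Compute the *vote*
$$V_G(x)=\frac12\sum_{l=1}^kw_l\big(G(x(t_l))+G(x(-t_l))\big).$$
3. Generate $r$ independent votes. Select the vote that is the centre of the smallest closed ball containing more than half of them, as in [21]. Retract it radially onto the ball of radius $d$.

The random variables are drawn once, independently of $G$, and shared by all inputs.

For $0<\delta<1$, let $d$ be the largest integer with $(2d)^d\le\delta^{-1/4}$, or $d=8$ if no integer $d\ge8$ qualifies.

- The **mean corrector** $\mathcal C_\delta$ uses $n_j=2$, $k=\lceil\log(1/\delta)/\sqrt{\log d}\rceil$ and $r=\lceil2q_*\rceil$, where $q_*=1+\frac14\log^4d$. It evaluates $G$ at $O(\log^2(2/\delta))$ points.
- The **uniform corrector** $\mathcal U_{M,r}$, for an integer $M\ge3$, uses $\delta=\log^{-4}M$ and $k=\lceil\log M/(2\log(1/\tau))\rceil$. It takes $n_j$ minimal with $\tau^{n_j}\le1/(\sqrt j\log j)$. Before Step 1, it sets $x_j=0$ for $j>M$ and rounds the other coordinates to multiples of $2^{-\ell}$, where $\ell=\lceil\log^2M\rceil$. It evaluates $G$ at $O(r\log M)$ points. We write $\mathcal U_M$ when $r=M(\ell+3)$.

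To correct a model $N:\mathcal X\to\mathcal Y$ means to correct $N\circ\Phi$.

## 3 Main results I: upper bounds

Unless stated otherwise, $C$ depends only on $p$, $B$ and the exponents $\gamma,q,A$ in the statement.

**Theorem 3.1 (Holomorphic operators are self-correctable).** Let $f\in\mathcal A(p,B)$, let $G:D\to\mathcal Y$ be any measurable map, and let $\gamma>0$.

(a) For all $1\le q,A<\infty$ and $0<\delta<1$,
$$\big(\mathbb E\|f-\mathcal C_\delta G\|_{L^q_\varrho}^q\big)^{1/q}\le C\big(\delta^{-\gamma}Q_\delta(f-G)+\delta^A\big).$$

(b) Let $M\ge3$ and $\delta=\log^{-4}M$. For every $x\in D$, with probability at least $1-2^{-r}$,
$$\|f(x)-\mathcal U_{M,r}G(x)\|\le CM^\gamma\big(M^{1/2}Q_\delta(f-G)+M^{1-1/p}\big).$$
For $\mathcal U_M$, this holds simultaneously for all $x\in D$ with probability at least $1-2^{-M}$.

Suppose that $G$ has error at most $\varepsilon$ outside a set of measure $\varepsilon^c$, where $c>0$ is arbitrarily small. Part (a) gives error $\varepsilon^{1-o(1)}$. Part (b) tolerates an exceptional set of measure of order $\log^{-4}(1/\varepsilon)$. Choosing $M^{1/2-1/p}\approx\varepsilon$, it gives worst-case error
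$$\varepsilon^{\theta-o(1)},\qquad\theta=\frac{2-2p}{2-p}. \tag{3.1}$$

Accuracy on most inputs requires few samples. This leads to the next result.

**Theorem 3.2 (Generalization without a Monte Carlo term).** Suppose that Assumption 2.2 holds. Let $\mathcal N$ be any model class, $m\ge2$, $0<\gamma,\epsilon<1$, and
$$\Delta=\frac{\operatorname{cap}_m(\mathcal N)+\log(2/\epsilon)}m.$$
With probability at least $1-\epsilon$ over $X_1,\dots,X_m$, the following hold for every $N\in\mathcal N$.

(a) If $\Delta\le m^{-\gamma}$ and $\delta=m^{-\gamma/2}$, then for all $1\le q,A<\infty$,
$$\big(\mathbb E\|f-\mathcal C_\delta N\|_{L^q_\varrho}^q\big)^{1/q}\le C\big(m^\gamma\|F-N\|_{\rm disc}+m^{-A}\big).$$

(b) If $M\ge3$ and $\Delta\le\log^{-5}M$, then with probability at least $1-2^{-M}$,
$$\sup_{x\in D}\|f(x)-\mathcal U_MN(x)\|\le CM^\gamma\big(M^{1/2}\|F-N\|_{\rm disc}+M^{1-1/p}\big).$$

(c) If $N\circ\Phi\in\mathcal A(p,B)$, then (a) and (b) also hold for the uncorrected model.

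The expectation in (a) and the probability in (b) refer to the corrector.

Call $\widehat N$ an *approximate minimizer* if its loss exceeds the infimum in (1.2) by at most $E_{\rm opt}^2$. The triangle inequality gives
$$\|F-\widehat N\|_{\rm disc}\le E_{\rm app}+E_{\rm opt}+2E_{\rm samp}, \tag{3.2}$$
where $E_{\rm app}=\inf_{N\in\mathcal N}\|F-N\|_{\rm disc}$ and $E_{\rm samp}^2=\frac1m\sum_i\|E_i\|^2$. By Markov's inequality, with probability at least $1-\epsilon$,
$$E_{\rm app}\le\epsilon^{-1/2}\inf_{N\in\mathcal N}\|F-N\|_{L^2_\mu}. \tag{3.3}$$
Thus every corrected minimizer is nearly as accurate as the best model in $\mathcal N$. The encoder and decoder may be nonlinear and trained with the network.

Theorem 3.2 also certifies models of unlimited capacity, however they were trained. Apply it to the single trained model and a fresh validation set. By (b), $O(\log^6M)$ validation samples give a bound on the worst-case error of the corrected model.

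We now return to the setting of [1]. Let $\mathcal Y$ be a Hilbert space, and suppose that the encoder returns $(x_1,\dots,x_m)$. Fix a linear decoder with finite-dimensional range. Let $P$ be the orthogonal projection onto this range, and put $E_{\mathcal Y}=\|F-PF\|_{L^2_\mu}$.

**Theorem 3.3 (All minimizers are good after correction).** Let $0<\gamma<1/5$, $m\ge3$ and $W=\lceil m^{1-3\gamma}\rceil$. Let $\mathcal N$ consist of all ReLU networks with between one and $\lceil m^\gamma\rceil$ hidden layers of width $W$, and at most $W$ nonzero weights and biases outside the output layer. Suppose that (A.I) holds and that $f\in\mathcal H(\boldsymbol\beta)$ with $\boldsymbol\beta\in\ell^p_{\mathsf M}$, $0<p<1$.

Put $E=E_{\mathcal Y}+E_{\rm opt}+E_{\rm samp}$ and $\delta=m^{-\gamma/2}$. With probability at least $1-2m^{-\gamma}$, every approximate minimizer satisfies
$$\big(\mathbb E\|f-\mathcal C_\delta\widehat N\|_{L^q_\varrho}^q\big)^{1/q}\le Cm^{4\gamma/p}\big(m^{1/2-1/p}+E\big),\qquad1\le q<\infty,$$
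and, with probability at least $1-2^{-m}$ over the corrector,
$$\sup_{x\in D}\|f(x)-\mathcal U_m\widehat N(x)\|\le Cm^{4\gamma/p}\big(m^{1-1/p}+\sqrt m\,E\big).$$
Here $C$ may also depend on $\boldsymbol\beta$, but not on the decoder.

Both the positions and the values of the nonzero weights are trained. There is no weight bound or penalty term, and the class does not depend on $\boldsymbol\beta$ or $p$. By [1, Thms. 4.1–4.2], the exponents $1/2-1/p$ and $1-1/p$ cannot be improved.

## 4 Main results II: lower bounds

**Theorem 4.1 (Correction is optimal and necessary).** Let $\mathcal Y=\mathbb R$.

(i) Let $M\ge3$ and $0<\delta<1$, and consider any randomized procedure with full access to $G$. There are $f\in\mathcal A(p,2)$ and $G$ with
$$Q_\delta(f-G)\le M^{1/2-1/p}\sqrt{2\log(2/\delta)}$$
for which the error at $x=(1,1,\dots)$ is at least $M^{1-1/p}$ with probability at least $1/2$.

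(ii) In Theorem 3.3, take the identity decoder, $W\ge6$, $F=0$ and exact data. For every sample there is a minimizer with values in $[0,1]$ whose uniform error is $1$ and whose $L^q_\varrho$-error is at least $\frac12(2m+2)^{-1/q}$.

Part (i) shows that $\theta$ in (3.1) is optimal. Part (ii) is the familiar mechanism behind [7]. It shows that uncorrected ReLU minimizers need not beat the Monte Carlo rate.

The lower bounds of [1] concern one particular class. We can now treat every subclass $\mathcal F\subset\mathcal A(p,B)$. Let $e_n(\mathcal F)$ be the infimal radius for which $2^n$ balls in $L^2_\varrho$ cover $\mathcal F$, and put
$$\alpha_{\rm ent}=\sup\{\alpha\ge0:e_n(\mathcal F)=O(n^{-\alpha})\}.$$
Call a rate $\alpha$ *stably attainable* if there are $A,C$ such that, for every $m$, some randomized method has the following property. Given $m$ point values of any $f\in\mathcal F$, each perturbed arbitrarily by at most $m^{-A}$, it achieves $L^2_\varrho$-error at most $Cm^{-\alpha}$ with probability at least $1/2$. Let $\alpha_{\rm iid}$ be the supremum of such rates for i.i.d. points from $\varrho$, and $\alpha_{\rm ada}$ the supremum for adaptively chosen points.

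**Theorem 4.2 (Sampling rates equal entropy rates).** For every nonempty $\mathcal F\subset\mathcal A(p,B)$ we have $\alpha_{\rm iid}\ge\alpha_{\rm ent}$. If $\dim\mathcal Y<\infty$, then
$$\alpha_{\rm iid}=\alpha_{\rm ada}=\alpha_{\rm ent}.$$

No convexity or linear structure is required of $\mathcal F$.

## 5 Application to the parametric diffusion equation

Theorem 3.2 applies to architectures that do not emulate polynomial estimators, so it can give much faster rates than those of Theorem 3.3.

Let $\Omega=(0,1)^2$, $\mathcal X=C(\overline\Omega)^2$ and $\mathcal Y=H^1_0(\Omega)$. Define $F(a,g)=u$ by
$$-\nabla\cdot(\kappa(a)\nabla u)=g\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{5.1}$$
Suppose that (A.I) holds with $\Phi(x)=X_0+\sum_jx_j\phi_j$, where $\|\phi_j\|_{\mathcal X}=O(j^{-1/p})$ and $p<1$. Assume that $\Phi(D)$ is bounded in $C^\alpha(\overline\Omega)^2$ for some $0<\alpha<1$. The unknown function $\kappa$ is real analytic and positive on a compact interval $I$ containing all values of $a$. This covers affine and log-transformed coefficients, including $2.62+\sum_jx_jj^{-3/2}\sin(\pi jz_1)$ from [1].

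**Architecture.** Let $\mathcal N_J$ be the following class of multilevel convolutional networks with $J^3$ layers. A hidden state has $c_0$ channels on each grid $2^{-l}\{1,\dots,2^l-1\}^2$, $1\le l\le J$. To update level $l$, a layer applies ReLU to the sum of

- a $3\times3$ convolution of level $l$,
- a stride-two $3\times3$ convolution of level $l+1$,
- a stride-two transposed $3\times3$ convolution of level $l-1$,
- one bias per channel.

Convolutions use zero padding, and all kernels and biases are trainable. At each node of the finest grid, the input consists of $g$ at that node and $a$ at the centres of the four adjacent squares. The output is a linear combination of the finest channels, read as the nodal values of a piecewise linear function.

**Theorem 5.1 (Stretched-exponential rates).** There is a universal $c_0$ such that the following holds for $J=\lceil m^{1/13}\rceil$ and $\gamma>0$. With probability at least $1-e^{-\sqrt m}$ over the data, every approximate minimizer over $\mathcal N_J$ and every integer $3\le M\le\exp(m^{1/14})$ satisfy
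$$\sup_{x\in D}\|f(x)-\mathcal U_M\widehat N(x)\|_{H^1_0}\le CM^\gamma\big(M^{1-1/p}+M^{1/2}(E_{\rm opt}+E_{\rm samp})\big)$$
with probability at least $1-2^{-M}$ over the corrector. Here $C$ depends on $\gamma$, $\Phi$, $\varsigma$, $p$ and $\kappa$.

For exact data and negligible optimization error, the worst-case error is therefore $O(\exp(-cm^{1/14}))$.

## 6 Conclusions and limitations

For holomorphic operators, accuracy on most inputs can be converted into accuracy on all inputs without further data. Fast generalization therefore follows from approximation and capacity bounds alone, for every minimizer.

Several limitations remain. First, the guarantees concern the corrected model, unless the model is itself holomorphic, and correction requires the parametrization $\Phi$. Second, we do not show that a training algorithm reaches a small loss. For classes of capacity above $m$, we obtain only the validation certificate. Third, the loss $m^{4\gamma/p}$ in Theorem 3.3 is larger than the logarithmic loss in [1]. Our parameter choices give very large constants, and we have not tested the correctors numerically. Finally, Gaussian inputs are not covered.

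## References

[1] B. Adcock, N. Dexter, S. Moraga. Optimal deep learning of holomorphic operators between Banach spaces. *NeurIPS*, 2024. arXiv:2406.13928.

[2] S. Brugiapaglia, N. R. Franco, N. H. Nelsen. A short tour of operator learning theory: convergence rates, statistical limits, and open questions. arXiv:2603.00819.

[3] B. Adcock, S. Brugiapaglia, N. Dexter, S. Moraga. Near-optimal learning of Banach-valued, high-dimensional functions via deep neural networks. arXiv:2211.12633.

[4] B. Adcock, S. Brugiapaglia, X. Wang. Into the danger zone: stable extrapolation in high-dimensional function and operator learning. arXiv:2609.36709.

[5] N. Reinhardt, S. Wang, J. Zech. Statistical learning theory for neural operators. arXiv:2412.17582.

[6] L. D. Hoang, S. Wang, J. Zech. Minimax operator learning for holomorphic maps between Hilbert spaces. arXiv:2610.07295.

[7] P. Grohs, F. Voigtlaender. Proof of the theory-to-practice gap in deep learning via sampling complexity bounds for neural network approximation spaces. arXiv:2104.02746.

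[8] P. Grohs, S. Lanthaler, M. Trautner. Theory-to-practice gap for neural networks and neural operators. Preprint, 2025.

[9] P. Gemmell, R. Lipton, R. Rubinfeld, M. Sudan, A. Wigderson. Self-testing/correcting for polynomials and for approximate functions. *STOC*, 1991.

[10] V. Arora, A. Bhattacharyya, N. Fleming, E. Kelman, Y. Yoshida. Low degree testing over the reals. *SODA*, 2023.

[11] A. Bouland, B. Fefferman, C. Nirkhe, U. Vazirani. On the complexity and verification of quantum random circuit sampling. *Nature Physics*, 2019.

[12] S. Goldwasser, J. Shafer, N. Vafa, V. Vaikuntanathan. Oblivious defense in ML models: backdoor removal without detection. arXiv:2411.03279.

[13] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

[14] F. Nazarov, M. Sodin, A. Volberg. Local dimension-free estimates for volumes of sublevel sets of analytic functions. *Israel J. Math.*, 2003.

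[15] O. Klein, J. Slote, A. Volberg, H. Zhang. Quantum and classical low-degree learning via a dimension-free Remez inequality. arXiv:2301.01438.

[16] S. Mendelson. Learning without concentration. *J. ACM*, 2015.

[17] C. Heiß, I. Gühring, M. Eigel. Multilevel CNNs for parametric PDEs. *JMLR*, 2023.

[18] N. Boullé, D. Halikias, A. Townsend. Elliptic PDE learning is provably data-efficient. *PNAS*, 2023.

[19] F. Schäfer, H. Owhadi. Sparse recovery of elliptic solvers from matrix-vector products. *SIAM J. Sci. Comput.*, 2024.

[20] A. Cohen, R. DeVore. Approximation of high-dimensional parametric PDEs. *Acta Numerica*, 2015.

[21] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

[22] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 1970.

[23] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

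[24] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

[25] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[26] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

[27] J. Bramble, J. Pasciak, J. Xu. Parallel multilevel preconditioners. *Math. Comp.*, 1990.

[28] X. Zhang. Multilevel Schwarz methods. *Numer. Math.*, 1992.

## A Overview of the proofs

The proof of Theorem 3.1 has three steps.

(a) We construct the curves by lifting $[-1,1]$ to the sphere and using spectral factorization (§B.1).

(b) Along each curve, $f$ is holomorphic in a wide strip. Hence $f(x)$ can be extrapolated from the values $f(x(\pm t_l))$ (Lemma B.1).

(c) These query points rarely meet the set where $G$ is inaccurate. For the mean corrector, this follows from hypercontractivity. For the uniform corrector, it follows from an $L^2$-bound on the density of $x(t)$ that holds for every $x$ (§B.3).

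Theorem 3.2 then needs only a bound on $Q_\delta$, which comes from Vapnik–Chervonenkis theory. The other upper bounds follow by estimating capacities and approximation errors.

## B Proof of Theorem 3.1

### B.1 Construction of the curves

*Proof of Lemma 2.3.* Let $\sigma$ be the uniform probability measure on $S^2$. We use Archimedes' theorem: the projection of $\sigma$ onto any axis is $\lambda$.

*Step 1: A curve on the sphere.* Draw $y\sim\lambda$ and an independent uniform angle $\psi$. Put
$$c(t)=y+(1-y)\cos^nt.$$
Since $n$ is even, $c(t)\in[-1,1]$ for real $t$. By the Fejér–Riesz theorem, $1-c(t)^2=|P_y(e^{it})|^2$ for a polynomial $P_y$ of degree at most $2n$. Choose the unique such polynomial with no zeros in the open unit disc and $P_y(0)>0$. By uniqueness and Hurwitz's theorem, it depends continuously on $y\in(-1,1)$.

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and define
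$$\mathbf s(t)=\big(e^{i\psi}e^{-int}P_y(e^{it}),\,c(t)\big)\in S^2,\qquad t\in\mathbb R.$$
Its three real coordinates are trigonometric polynomials of degree at most $n$, and $\mathbf s(0)=\mathbf e_3$.

Fix $t$ with $v=\cos^nt<1$. The height $c(t)$ is uniform on $[2v-1,1]$, and the longitude is uniform and independent of it. Thus $\mathbf s(t)$ is uniform on the complement of a cap of measure $v$. Its law is
$$\frac{\sigma-v\sigma'}{1-v}, \tag{B.1}$$
where $\sigma'$ is a probability measure.

*Step 2: Definition of $\xi$.* Let $\tilde{\mathbf s}$ be an independent curve constructed with $n=2$. Let $O_x$ be the rotation about $\mathbf e_2$ that takes $\mathbf e_3$ to $(\sqrt{1-x^2},0,x)$. Set
$$\xi(x,t)=\langle O_x\tilde{\mathbf s}(t),\mathbf s(t)\rangle.$$
Property 1 is immediate.

*Step 3: The density.* Suppose that $|\cos t|\le1/2$. By (B.1), $O_x\tilde{\mathbf s}(t)$ has density at most $4/3$ with respect to $\sigma$. Its inner product with any fixed unit vector therefore has density at most $4/3$ with respect to $\lambda$.

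If that unit vector is drawn from $\sigma$, the inner product has law $\lambda$. If it is drawn from $\sigma'$, the inner product has a density $0\le h\le4/3$. Hence
$$\pi_t(x,\cdot)=\frac{1-vh}{1-v},\qquad|\pi_t-1|=\frac{v|1-h|}{1-v}\le2v.$$

*Step 4: Invariance.* The laws of $\mathbf s(t)$ and $\tilde{\mathbf s}(t)$ are invariant under rotations about $\mathbf e_3$. We may therefore replace $O_x$ by $Z_1O_xZ_2$, where $Z_1,Z_2$ are independent uniform rotations about that axis. If $x\sim\lambda$, this product is Haar distributed on $SO(3)$, by the Euler angle formula. Property 3 follows. ∎

### B.2 Supporting lemmas

**Lemma B.1 (Extrapolation).** Let $f\in\mathcal A(p,B)$ and $R\ge6$. Suppose that
$$\frac{2R^2}d\sum_{j\le d}b_j+\sum_{j>d}b_jR^{n_j+2}<1. \tag{B.2}$$
If $\|G-f\|\le\varepsilon$ at the $2k$ points $x(\pm t_l)$, then
$$\|V_G(x)-f(x)\|\le\mathcal E:=(6/\tau)^k\varepsilon+2B(6/R)^k. \tag{B.3}$$

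*Proof.* Since $0\le1-u_i\le1$,
$$\sum_l|w_l|\le\sum_l\frac{(k/\tau)^{k-1}}{(l-1)!(k-l)!}=\Big(\frac2\tau\Big)^{k-1}\frac{k^k}{k!}\le\Big(\frac6\tau\Big)^k.$$
It remains to bound $V_f(x)-f(x)$.

Let $|\operatorname{Im}t|\le\log R$. For $j\le d$ we have $|x_j(t)-x_j|\le2R^2/d$. For $j>d$, the maximum principle gives $|x_j(t)|\le R^{n_j+2}$. By (B.2), $(x_j(t))_{j\le n}\in U_n$ for every $n$. Thus $g(t)=f_n((x_j(t))_{j\le n})$ is holomorphic, $2\pi$-periodic and bounded by $B$ in this strip.

Its even part has the form $g_0(\cos t)$, where $g_0$ is holomorphic and bounded by $B$ inside the Bernstein ellipse of parameter $R$. The interior of this ellipse contains the closed disc of radius $R/3\ge2$. With $\omega(\zeta)=\prod_l(\zeta-u_l)$, Hermite's formula gives
$$g_0(1)-\sum_lw_lg_0(u_l)=\frac1{2\pi i}\int_{|\zeta|=R/3}\frac{\omega(1)}{\omega(\zeta)}\frac{g_0(\zeta)}{\zeta-1}\,d\zeta.$$
Here $|\omega(1)|\le1$, $|\omega(\zeta)|\ge(R/6)^k$ and $|\zeta-1|\ge R/6$. The right-hand side therefore has norm at most $2B(6/R)^k$.

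The left-hand side involves only real $t$, for which $x(t)\in D$. By continuity of $f$, it tends to $f(x)-V_f(x)$ as $n\to\infty$. ∎

**Lemma B.2 (Voting).** Let $d\ge B$. Suppose that a vote at $x$ has error greater than $\mathcal E$ with probability at most $\phi\le1$. Then the output of Step 3 in §2.3 has error greater than $6\mathcal E$ with probability at most $2^r\phi^{r/2}$.

*Proof.* By a union bound, outside an event of that probability more than half of the votes lie within $\mathcal E$ of $f(x)$. The selected ball then has radius at most $2\mathcal E$ and contains one of these votes. Its centre has error at most $3\mathcal E$. Since $\|f(x)\|\le d$, radial retraction at most doubles the error. ∎

**Lemma B.3 (Hypercontractivity).** Let $0<\eta\le1$. For each $j$, let $T_j$ be a Markov operator on $[-1,1]$ that preserves $\lambda$ and whose transition density differs from $1$ by at most $\eta$. Then $T=\bigotimes_jT_j$ satisfies
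$$\|Tg\|_{L^s_\varrho}\le\|g\|_{L^2_\varrho},\qquad s=1+\eta^{-2}.$$

*Proof.* First consider one coordinate, and let $g$ have mean $a$ and standard deviation $v$. Then $T_jg=a+Z$, where $Z$ has mean zero and $|Z|\le\eta v$. Convexity and Bonami's two-point inequality [22] give
$$\int|a+Z|^s\,d\lambda\le\frac{|a+\eta v|^s+|a-\eta v|^s}2\le\big(a^2+(s-1)\eta^2v^2\big)^{s/2}=\|g\|_2^s.$$
Since $s\ge2$, Minkowski's integral inequality extends this to functions of finitely many coordinates. These are dense in $L^2_\varrho$, on which $T$ is a contraction. Fatou's lemma completes the proof. ∎

### B.3 Final arguments

Put $\varepsilon=Q_\delta(f-G)$ and $\mathcal B=\{\|f-G\|>\varepsilon\}$, so that $\varrho(\mathcal B)\le\delta$.

The error never exceeds $d+B$. By enlarging $C$, it therefore suffices to treat sufficiently small $\delta$ in (a) and sufficiently large $M$ in (b). As $\delta\to0$, we have $d\to\infty$ and $d=O(\log(1/\delta))$. We may assume that $d\ge B$ and $(2d)^d\le\delta^{-1/4}$.

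For $t=\pm t_l$ we have $\sin^2t\ge3/4$. Each $x_j(t)$ with $j\le d$ consequently has density at most $2d$ with respect to $\lambda$.

*Proof of (a).*

*Step 1: Accuracy of a vote that avoids $\mathcal B$.* Take $R=d^c$, where $c=\frac15\min\{1,1/p-1\}$. Since $n_j=2$ and $\sum_{j>d}b_j=O(d^{1-1/p})$, condition (B.2) holds for large $d$. The choice of $k$ gives
$$\frac{k\log(6/\tau)}{\log(1/\delta)}\to0,\qquad\frac{k\log(R/6)}{\log(1/\delta)}\to\infty.$$
Hence $\mathcal E\le\delta^{-\gamma}\varepsilon+2B\delta^A$ for small $\delta$.

*Step 2: Avoiding $\mathcal B$.* Fix $t=\pm t_l$. Let $T$ have transition density $1$ in the first $d$ coordinates and $\pi_t$ in the others. Then
$$\mathbb P(x(t)\in\mathcal B)\le(2d)^d\,T1_{\mathcal B}(x).$$
By Lemma 2.3, we can apply Lemma B.3 with $\eta=2\tau^2$ and $s=q_*$. The right-hand side therefore has $L^{q_*}_\varrho$-norm at most $\delta^{-1/4}\delta^{1/2}$.

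Let $\phi(x)$ be the probability that a vote queries a point of $\mathcal B$. Summing over the nodes gives $\|\phi\|_{q_*}\le2k\delta^{1/4}$.

*Step 3: Conclusion.* Draw $x\sim\varrho$ independently of the corrector. By Lemma B.2, the error exceeds $6\mathcal E$ with probability at most
$$2^r\int\phi^{q_*}\,d\varrho\le2(8k\delta^{1/4})^{q_*}\le2\delta^{q_*/8}$$
for small $\delta$. The quantity in (a) is thus at most $6\mathcal E+2d(2\delta^{q_*/8})^{1/q}$. Since $q_*\to\infty$, the last term is $O(\delta^A)$. ∎

*Proof of (b).*

*Step 1: Accuracy of a vote that avoids $\mathcal B$.* Choose $0<a<1/p-1$ with $a\ge1/p-1-\gamma/2$. Put $R=\tau^{-2a}=(\log d)^{2a}$. Minimality of $n_j$ gives $\tau^{-(n_j-2)}\le\sqrt j\log j$, so
$$\sum_{j>d}b_jR^{n_j+2}\le BR^4\sum_{j>d}j^{a-1/p}\log^{2a}j\to0.$$
Also $R^2/d\to0$. Hence (B.2) holds for large $M$.

We have $M^{1/2}\le\tau^{-k}\le M^{1/2}/\tau$, and therefore $R^{-k}\le M^{-a}$. Since $6^k/\tau=M^{o(1)}$,
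$$\mathcal E\le CM^\gamma\big(M^{1/2}\varepsilon+M^{1-1/p}\big).$$

*Step 2: Avoiding $\mathcal B$.* Fix any $x\in D$ and $t=\pm t_l$. The coordinates of $x(t)$ are independent. For $j>d$,
$$\int\pi_t(x_j,\cdot)^2\,d\lambda=1+\int(\pi_t(x_j,\cdot)-1)^2\,d\lambda\le1+\frac4{j\log^2j}.$$
The product of these bounds over $j>8$ is at most $e^2$. By Cauchy–Schwarz,
$$\mathbb P(x(t)\in S)\le e(2d)^{d/2}\varrho(S)^{1/2}$$
for cylinder sets $S$. The monotone class theorem extends this to all Borel sets.

A vote therefore queries $\mathcal B$ with probability at most $2ke\delta^{3/8}=O(\log^{-1/2}M)$. For large $M$ this is below $1/16$. Lemma B.2 gives error at most $6\mathcal E$ with probability at least $1-2^{-r}$.

*Step 3: Rounding.* For $x\ne x'$ in $D$, put $\Lambda=\sum_jb_j|x_j-x_j'|$. Each section of $f$ is holomorphic and bounded by $B$ along $x+\zeta(x'-x)$ when $\operatorname{dist}(\zeta,[0,1])<1/\Lambda$. Cauchy's estimate and continuity give $\|f(x)-f(x')\|\le B\Lambda$.

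Rounding thus changes $f$ by at most $C(2^{-\ell}+M^{1-1/p})\le CM^{1-1/p}$. Applying Step 2 at the rounded point proves the first claim. There are at most $2^{M(\ell+2)}$ rounded points, so a union bound proves the second. ∎

## C Proof of Theorem 3.2

**Lemma C.1 (Accuracy on most inputs).** With probability at least $1-\epsilon$, all $N\in\mathcal N$ and $\eta\ge\Delta$ satisfy
$$\mu\big(\|F-N\|>6\eta^{-1/2}\|F-N\|_{\rm disc}\big)\le66\eta.$$

*Proof.* Let $\mu_m$ be the empirical measure. We use the relative deviation inequality [23, Thm. 5.1]. For a family of sets with growth function $\Pi$, it states that, with probability at least $1-\epsilon'$, every set $S$ in the family satisfies
$$\mu(S)-\mu_m(S)\le2\sqrt{\mu(S)\,\frac{\log\Pi(2m)+\log(4/\epsilon')}m}.$$

*Step 1: Banach spaces.* Apply this with $\epsilon'=\epsilon/8$ to the sets $\{\|F-N\|>s\}$. It gives $\mu(S)\le2\mu_m(S)+20\Delta$. By Markov's inequality for $\mu_m$, with probability at least $1-\epsilon/8$,
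$$\mu\big(\|F-N\|>\eta^{-1/2}\|F-N\|_{\rm disc}\big)\le22\eta\qquad\text{for all }N\text{ and }\eta\ge\Delta. \tag{C.1}$$

*Step 2: Hilbert spaces with capacity (2.1).* Let $P$ be the orthogonal projection onto the common finite-dimensional range. Replacing $F$ by $(PF,\|F-PF\|)$ and $N$ by $(N,0)$ preserves $\|F-N\|$. We may therefore assume that $\dim\mathcal Y<\infty$.

Let $Z$ be a standard Gaussian vector in $\mathcal Y$. For each value of $Z$, Step 1 applies to $\langle Z,F\rangle$ and $\langle Z,\mathcal N\rangle$. By Fubini's theorem and Markov's inequality, with probability at least $1-\epsilon$ the sample is such that this scalar version of (C.1) holds for a set of $Z$ of measure at least $7/8$.

Fix such a sample and any $N$, and put $H=F-N$. We have $\|\langle Z,H\rangle\|_{\rm disc}\le3\|H\|_{\rm disc}$ with probability at least $8/9$. Hence, for $Z$ in a set $\Xi$ of measure at least $3/4$,
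$$\mu\big(|\langle Z,H\rangle|>3\eta^{-1/2}\|H\|_{\rm disc}\big)\le22\eta.$$
For each $X$, the inequality $|\langle Z,H(X)\rangle|\ge\|H(X)\|/2$ has probability at least $0.6$. It therefore holds on a subset of $\Xi$ of measure at least $1/3$. Integrating the last display over $\Xi$ proves the lemma. ∎

*Proof of Theorem 3.2.* Since $\varrho\le B\varsigma$, Lemma C.1 gives
$$Q_\delta(f-N\circ\Phi)\le C\delta^{-1/2}\|F-N\|_{\rm disc}\qquad\text{whenever }\delta\ge66B\Delta.$$
This condition holds in (a) for large $m$, and in (b), where $\delta=\log^{-4}M$, for large $M$. The remaining values are absorbed into $C$, because the errors are then bounded.

For (a), apply Theorem 3.1(a) with $(\gamma,A)$ replaced by $(1,2A/\gamma)$. For (b), apply Theorem 3.1(b) with $\gamma/2$ and use $\log^2M\le CM^{\gamma/2}$.

For (c), apply the same argument to the target $f-N\circ\Phi\in\mathcal A(p,2B)$ and the model $G=0$. Both correctors return zero for this model. ∎

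## D Proof of Theorem 3.3

### D.1 Supporting results

**Lemma D.1 (Capacity of ReLU networks).** Consider a scalar-valued ReLU architecture with a fixed encoder, $L$ affine layers and $U\ge1$ units. Suppose that every weight and bias is a fixed affine function of $W\ge1$ real parameters. Then
$$\log\Pi(2m)\le L(W+1)\log(32eLmU).$$

*Proof.* We follow the counting argument of [24]. Any $S$ polynomials of degree at most $L$ in $n$ variables take at most $(8eLS)^n$ sign vectors in $\{-1,0,1\}^S$; see [25].

Fix $2m$ data pairs, and regard the threshold $s$ as one more parameter. Once the signs of all earlier preactivations are fixed, those in layer $l$ form at most $2mU$ polynomials of degree at most $l$. In the last layer, consider the $4m$ polynomials $\pm(N(X_i)-Y_i)-s$. Multiplying the $L$ sign counts gives the claim. ∎

We also use two known results.

**(M)** For $S\ge1$ and $0<\eta<1/2$, a ReLU network of universally bounded width and depth $O(\log(S/\eta))$ multiplies two numbers in $[-S,S]$ with error at most $\eta$ [26, Prop. 3]. The skip connections in that construction only accumulate running sums, which can be carried using $v=v_+-(-v)_+$.

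**(P)** Let $\mathcal Y$ be a Hilbert space, $f\in\mathcal H(\boldsymbol\beta)$ with $\boldsymbol\beta\in\ell^p_{\mathsf M}$, and $0<a\le1/5$. For each $K\in\mathbb N$, some partial sum of the orthonormal Legendre series of $f$ has $L^2_\varrho$-error at most $C(\boldsymbol\beta,p,a)K^{1/2-1/p}$. It has at most $K$ terms, involves only $x_1,\dots,x_K$, and has total degree at most $K^a$. This is [1, Lem. D.17] with $k=n=K$ and $\xi=1/a-5$.

### D.2 Final arguments

As before, we may assume that $m$ is large.

*Step 1: Capacity.* Put $L=\lceil m^\gamma\rceil$. There are at most $L(L(m+1)^2)^W$ choices of the depth and of $W$ positions containing the nonzero hidden parameters. After pairing with a fixed $y\in\mathcal Y$, each choice gives a scalar architecture with at most $2W+1$ parameters. Lemma D.1 yields
$$\operatorname{cap}_m(\mathcal N)\le Cm^{1-2\gamma}\log m.$$
With $\epsilon=m^{-\gamma}$, we obtain $\Delta\le m^{-\gamma}\le\log^{-5}m$.

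*Step 2: Approximation.* Apply (P) with $K=\lfloor m^{1-4\gamma}\rfloor$ and $a=\gamma/4$. The normalized univariate Legendre polynomial of degree $n$ has its roots in $[-1,1]$ and leading coefficient at most $(2\sqrt3)^n$. Each selected polynomial is therefore a constant of size at most $7^{K^a}$ times a product of at most $K^a$ factors $(x_j-z)/2\in[-1,1]$.

Multiply these factors successively using (M) with $\eta=e^{-3K^a}$, clipping intermediate results to $[-1,1]$. The polynomial is then approximated within $K^ae^{-K^a}$. This takes depth $O(K^{2a})$ and $O(K^{3a})$ nonzero parameters, including those that carry the unused factors.

Run these networks in parallel, padded to equal depth. The result has depth $O(m^{\gamma/2})$ and size $O(K^{1+3a})=o(W)$. Choose the output layer to reproduce the projections under $P$ of the Legendre coefficients, which have norm at most one. We obtain
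$$\inf_{N\in\mathcal N}\|F-N\|_{L^2_\mu}\le Cm^{(1-4\gamma)(1/2-1/p)}+E_{\mathcal Y}.$$

*Step 3: Conclusion.* Combine (3.2), (3.3) and Theorem 3.2, with $M=m$ and $A=1/p$. Both bounds follow, because
$$\tfrac32\gamma+4\gamma\big(\tfrac1p-\tfrac12\big)\le\tfrac{4\gamma}p.\qquad∎$$

## E Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* For (i), let $G=0$ and $f_\pm(x)=\pm M^{-1/p}\sum_{j\le M}x_j$. For $B=2$, these functions are bounded by $M^{1-1/p}+1/2\le2$ on each $U_n$. Hence $f_\pm\in\mathcal A(p,2)$. Hoeffding's inequality gives the bound on $Q_\delta$.

The output of the procedure has the same law for both targets, while $f_\pm(1,1,\dots)=\pm M^{1-1/p}$. For one sign, the error is therefore at least $M^{1-1/p}$ with probability at least $1/2$.

For (ii), the first coordinates of the samples miss an open interval of $\lambda$-measure at least $1/(m+1)$. The hat function of height one on this interval uses three ReLU units and has zero loss. It is at least $1/2$ on half of the interval. ∎

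*Proof of Theorem 4.2.*

*Step 1: Upper bound on the error.* Let $0<\alpha<\alpha_{\rm ent}$, $0<\gamma<1/2$ and $n=\lfloor m^{1-2\gamma}\rfloor$. Choose $\mathcal N\subset\mathcal F$ with at most $2^n$ elements and covering radius $O(n^{-\alpha})$. For $\epsilon=1/4$ and large $m$, we have $\Delta\le m^{-\gamma}$.

Allow perturbations of size $m^{-\alpha}$. By Theorem 3.2(c), (3.2) and (3.3), least squares over $\mathcal N$ has error $O(m^{\gamma-(1-2\gamma)\alpha})$ with probability at least $1/2$. Letting $\gamma\to0$ gives $\alpha_{\rm ada}\ge\alpha_{\rm iid}\ge\alpha_{\rm ent}$.

*Step 2: Converse.* Let $\dim\mathcal Y<\infty$, and suppose that an adaptive method stably attains the rate $\alpha$, with constants $A,C$. Round every observed value to a fixed $m^{-A}$-net of the ball of radius $B$ in $\mathcal Y$. For $m\ge2$, there are at most $2^{C'm\log m}$ possible sequences of answers.

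Let $S\subset\mathcal F$ be finite, with pairwise distances greater than $2Cm^{-\alpha}$. By averaging, some fixed random seed succeeds on at least half of $S$. These targets must produce distinct sequences of answers. Hence $|S|\le2^{1+C'm\log m}$.

A maximal such set is a cover, so $e_n(\mathcal F)\le2Cm^{-\alpha}$ whenever $n\ge1+C'm\log m$. Thus $\alpha_{\rm ent}\ge\alpha$. ∎

## F Proof of Theorem 5.1

Constants may now depend on the data of (5.1), but are uniform over $\Phi(D)$. We may assume that $m$ is large, since otherwise $M$ is bounded. Put $h=2^{-J}$.

*Step 1: Holomorphy.* The function $\kappa$ extends to a complex neighbourhood of $I$ on which it is bounded and $\operatorname{Re}\kappa\ge c>0$. If $B$ is large, then for every $z\in U_n$ the corresponding function $a$ takes values in this neighbourhood. The differential operator depends holomorphically on $z$ and has a uniformly bounded inverse by the Lax–Milgram lemma. Hence (A.II) holds for some $B$.

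*Step 2: Discretization.* Cut the squares of side $2^{-l}$ along parallel diagonals, and let $V_l\subset H^1_0(\Omega)$ be the resulting piecewise linear space. We identify its elements with nodal vectors. Let $\mathbf A$ be the stiffness matrix on $V_J$ obtained by freezing $\kappa(a)$ at the centre of each square. Put $\mathbf g_z=h^2g(z)$ and $u_h=\mathbf A^{-1}\mathbf g$. We claim that
$$\|u-u_h\|_{H^1}\le Ch^\alpha. \tag{F.1}$$

Extend $\kappa(a)$ by reflection and mollify it at scale $h$. This changes it by $O(h^\alpha)$ and gives a coefficient with gradient $O(h^{\alpha-1})$. The corresponding solution $\tilde u$ satisfies
$$\|u-\tilde u\|_{H^1}\le Ch^\alpha,\qquad\|\Delta\tilde u\|_{L^2}\le Ch^{\alpha-1}.$$
Since $\Omega$ is convex, $\|\tilde u\|_{H^2}\le Ch^{\alpha-1}$, and so $\operatorname{dist}_{H^1}(u,V_J)\le Ch^\alpha$. The coefficient and the load have consistency errors $O(h^\alpha)$. Strang's first lemma gives (F.1).

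*Step 3: A stable iteration.* Let $\mathbf P_l$ be the matrix of the inclusion $V_l\subset V_J$, and put $\mathbf H=\sum_{l=1}^J\mathbf P_l\mathbf P_l^\top$. This is the preconditioner of [27]. For the Laplacian, the preconditioned spectrum lies in a compact subinterval of $(0,\infty)$ independent of $J$ [28]. By uniform ellipticity, the same holds for $\mathbf{HA}$. There are therefore constants $\omega>0$ and $\vartheta<1$ such that, in the energy norm,
$$\|\mathbf I-\omega\mathbf{HA}\|_{\mathbf A}\le\vartheta,\qquad\|\omega\mathbf{HA}\|_{\mathbf A}\le1.$$

Starting from zero, iterate
$$v\leftarrow v+\omega\mathbf H(\mathbf g-\mathbf Av+\mathbf e),\qquad\|\mathbf e\|_\infty\le h^3, \tag{F.2}$$
where $\mathbf e$ may change at each step. For $w\in V_J$ we have $\sum_z|w(z)|\le Ch^{-2}\|w\|_{\mathbf A}$. By duality,
$$\|\omega\mathbf{He}\|_{\mathbf A}\le\|\mathbf A^{-1}\mathbf e\|_{\mathbf A}\le Ch.$$
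After $O(J)$ steps, the iterate is within $Ch$ of $u_h$ in $H^1$. All iterates are bounded in $H^1$, so their nodal values are at most $Ch^{-1}\le h^{-2}$.

*Step 4: Emulation.* Let $a_1(z),\dots,a_4(z)$ be the input values of $a$ around the node $z$. Then
$$(\mathbf Av)(z)=\sum_{i=1}^4\kappa(a_i(z))\,(S_iv)(z),$$
where the $S_i$ are fixed $3\times3$ convolutions with zero padding. Pointwise networks can be implemented by $1\times1$ convolutions, and a signed quantity can be carried in two channels.

Since $\kappa$ is analytic, a polynomial of degree $O(J)$ approximates it on $I$ within $h^6/2$. After rescaling $I$ to $[-1,1]$, its monomial coefficients have size $2^{O(J)}$. Horner's scheme, using (M) with accuracy $h^7$, computes each $\kappa(a_i)$ within $h^6$ in $O(J^2)$ layers.

In each iteration, compute the four products using (M) with accuracy $h^4$. This takes $O(J)$ layers. If $\|v\|_\infty\le h^{-2}$, the error in $\mathbf Av$ is $O(h^4)\le h^3$. By induction, the computed iterates satisfy (F.2).

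To apply $\mathbf H$, restrict successively to all coarser grids and store the results. Then prolong back, adding the stored vector at each level. Restriction and prolongation are stride-two $3\times3$ convolutions and their transposes, so this takes $O(J)$ layers.

The construction uses a universal number of channels and $O(J^2)$ layers. Padding to $J^3$ layers and using (F.1) gives
$$E_{\rm app}\le C2^{-\alpha J}.$$

*Step 5: Conclusion.* The class $\mathcal N_J$ has $O(J^4)$ parameters, $O(J^3)$ layers and $O(J^34^J)$ units. Lemma D.1 bounds its capacity (2.1) by $CJ^8$. With $\epsilon=e^{-\sqrt m}$,
$$\Delta\le Cm^{-5/13}\le m^{-5/14}\le\log^{-5}M.$$
Moreover, $\log M\le m^{1/14}=o(J)$, so $M^{1/2}E_{\rm app}\le CM^{1-1/p}$. Theorem 3.2(b) and (3.2) complete the proof. ∎
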